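# An Ackermann versus Σ¹₁ Dichotomy for Constrained Assumption-Based Argumentation over O-minimal Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Assumption-Based Argumentation (CABA) describes infinite argumentation frameworks by rules with constrained variables. We determine when admissible, preferred and stable reasoning with finitely many flat rules is decidable. We treat every positive bound on the arity of assumptions, and every countable, densely ordered, effective o-minimal domain with finitely many basic relations, whose definable relations serve as constraints. This covers any finite family of linear constraints over the ordered rationals, or of polynomial constraints over the ordered real algebraic numbers.

If assumptions are at most unary and the domain folds into finitely many copies of its order, then reasoning is decidable and Ackermann-complete, with no restriction on recursion or on the arity of other predicates. In all remaining cases, credulous acceptance and the existence of a stable extension are $\Sigma^1_1$-complete. For unary assumptions and order constraints, we also show that if a stable extension exists, then some stable set of assumptions has a finite description by densely coloured intervals. Linear constraints alone cannot always provide a finite description.

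## 1 Introduction

Assumption-Based Argumentation (ABA) [5, 22] builds arguments from rules and assumptions, and lets one argument attack another by deriving the contrary of one of its assumptions. De Angelis, Fioravanti, Meo, Pettorossi, Proietti and Toni [6] introduced *Constrained ABA* (CABA), in which rules contain variables constrained over an infinite domain. Their *Argument Splitting* procedure looks for extensions among the subsets of a finite set of non-ground arguments. They leave open the complexity of CABA, the constraint domains over which it is decidable, and the frameworks that can be handled by finite means.

These questions are already delicate when the only constraints are comparisons.

**Example 1.** A contract can be amended at any time up to day 30. The version of time $T$ is assumed to be final, unless a later version within the deadline is final. We use the assumption $\mathit{final}(T)$, with contrary $\mathit{superseded}(T)$, and the rule

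$$\mathit{superseded}(T)\leftarrow T<U,\ U\le 30,\ \mathit{final}(U).$$

Over the rationals, $\{\mathit{final}(t)\mid t\ge 30\}$ is stable. If $U\le30$ is replaced by $U<30$, no set is stable. Yet both versions have a stable set when grounded over any finite set of times. Finite groundings can therefore give the wrong answer.

*Contributions.* For flat frameworks with finitely many rules, we prove the following.

1. We classify the main reasoning problems over all domains of Definition 1 and all positive bounds on the arity of assumptions (Sect. 4). They are Ackermann-complete for unary assumptions over *foldable* domains, and undecidable otherwise. The decidable class contains Example 1, the tax example of [6], and frameworks with unary assumptions and integer time differences over a fixed bounded horizon.
2. For unary assumptions and order constraints, we bound the number of values needed in an argument, however the rules recurse (Sect. 5). This gives the decision procedure.
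3. We show that Argument Splitting can terminate and miss all stable extensions. For unary assumptions and order constraints, we give finite descriptions that suffice for credulous admissible, complete and stable reasoning (Sect. 6).
4. We prove the matching lower bounds, and show that these descriptions can require Ackermannian size (Sect. 7). The main construction defines a very long successor relation using only comparisons and unary assumptions.

## 2 Related work

The complexity of propositional ABA is studied in [7]. For infinite abstract frameworks, Baroni et al. [4] use automata as finite specifications. Andrews and San Mauro [2] study computable frameworks, where credulous admissible and stable acceptance are $\Sigma^1_1$-complete, and remain undecidable when each argument has finitely many attackers. In our decidable class, an argument may have infinitely many attackers, and attacks may form cycles and infinite chains.

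In logic programming, s(CASP) [3] evaluates constraint answer set programs top-down without grounding. For Datalog with metric temporal operators, the existence of a stable model is undecidable over the rationals [23].

Without assumptions, Datalog with order constraints can be evaluated in closed form [11, 20]. The result closest to Theorem 4 is due to Grohe and Schwandtner [9], who prove that every Datalog program is uniformly bounded on linear orders. We need orders coloured by an unknown set of assumptions. Higman's lemma [10], which van der Meyden [14] applied to monadic queries on linear orders, implies that some bound exists in this setting, but does not itself compute one. Our bound comes from a refinement with growing thresholds, in the style of Rackoff [19]. The dense colourings that we use are the shuffles of Läuchli and Leonard [12].

Foldable domains have the form that Pillay and Steinhorn [17] found for $\aleph_0$-categorical o-minimal structures. The reduction to binary relations in the proof of Theorem 2 parallels a result of Mekler, Rubin and Steinhorn [13] on trivial o-minimal theories. We prove the version we need directly. The use of recurring computations for $\Sigma^1_1$-hardness is standard [1].

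## 3 Background

*Theories of constraints.* Sans-serif letters denote tuples. "Definable" means first-order definable with parameters. An ordered structure is *o-minimal* if every definable set of elements is a finite union of points and open intervals, with endpoints in the structure or at $\pm\infty$.

**Definition 1.** A *domain* is an o-minimal structure $\mathfrak D=(D,<,R_1,\dots,R_l)$ such that:

- $(D,<)$ is a countable dense linear order without endpoints;
- $\mathfrak D$ is *effective*, that is, $D$ is numbered bijectively by $\mathbb N$ so that truth of sentences with parameters is primitive recursive.

The *constraints* over $\mathfrak D$ are its first-order formulas with parameters.

Such a theory of constraints is closed under negation and existential quantification, as Argument Splitting requires. By quantifier elimination, $(\mathbb Q,<)$ with finitely many relations definable in linear rational arithmetic (LRA) is a domain. So are the ordered real algebraic numbers with finitely many semialgebraic relations.

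*CABA.* A *framework* over $\mathfrak D$ has finitely many rules

$$p(\mathsf t)\leftarrow C,\ p_1(\mathsf t_1),\dots,p_r(\mathsf t_r),$$

where $C$ is a finite set of constraints and the tuples consist of variables and elements of $D$. Some predicates are *assumption predicates*. Each such predicate $a$ has a contrary predicate $\overline a$, and the contrary of $a(\mathsf t)$ is $\overline a(\mathsf t)$. All our frameworks are *flat*: no assumption is the head of a rule.

Let $S$ be a set of ground assumptions. A *derivation* from $S$ is a finite tree built from ground rule instances with true constraints, all of whose assumptions are in $S$. We write $\mathit{Th}(S)$ for the set of atoms derivable from $S$, and

$$U(S)=\{a(\mathsf x)\mid \overline a(\mathsf x)\notin \mathit{Th}(S)\}$$

for the set of assumptions that $S$ does not attack. The map $U$ reverses inclusions. The set $S$ is:

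- *admissible* if $S\subseteq U(S)$ and $S\subseteq U(U(S))$;
- *complete* if $S\subseteq U(S)$ and $S=U(U(S))$;
- *preferred* if it is a maximal admissible set;
- *stable* if $S=U(S)$.

Stable sets are preferred, preferred sets are complete, and every admissible set is contained in a preferred one [5]. The *extension* of $S$ is the set of ground arguments whose assumptions lie in $S$. By the standard correspondence for flat ABA [22], the problems below have the same answers for sets of assumptions as for the extensions of the ground framework used in [6].

The *reasoning problems* take a framework and, in the first two cases, a ground atom $\gamma$.

- *Credulous acceptance:* is $\gamma\in\mathit{Th}(S)$ for some admissible (or complete, preferred, stable) set $S$?
- *Sceptical acceptance:* is $\gamma\in\mathit{Th}(S)$ for every preferred (or stable) set $S$?
- *Stable existence:* is there a stable set?

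*Complexity.* Let $F_0(x)=x+1$, let $F_{j+1}(x)=F_j^{\,x+1}(x)$, where the exponent denotes iteration, and let $F_\omega(x)=F_{x+1}(x)$. The class ACK consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. Hardness for ACK refers to primitive recursive reductions [21]. We use three known facts.

- **(K1)** The monadic second-order (MSO) theory of $(\mathbb Q,<)$ is decidable, by an automata construction that runs in primitive recursive time [18].
- **(K2)** The following problem is ACK-hard [15, 21]. We are given $n$ in unary and a deterministic two-counter machine which, started with zero counters, either halts within $F_\omega(n)$ steps or never halts. We must decide which is the case.
- **(K3)** It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a *recurring* computation, that is, one that visits its initial state infinitely often [1].

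## 4 Classification of Constraint Domains

The dividing line is whether all constraints become comparisons once finitely many intervals are laid on top of one another.

**Definition 2.** A domain $\mathfrak D$ is *foldable* if there are a partition of $D$ into finitely many points and open intervals $P_1,\dots,P_r$, and a definable map $\pi:D\to D$, such that:

1. $\pi$ is injective on each $P_i$;
2. for each $R$ among $<,R_1,\dots,R_l$, of arity $e$, and all $i_1,\dots,i_e$, the coordinatewise image $\pi(R\cap(P_{i_1}\times\dots\times P_{i_e}))$ is definable in $(D,<)$.

**Example 2.** The domain $(\mathbb Q,<)$ is foldable. So is its expansion by the relation $Y=X+1\wedge 0\le X\wedge Y\le 30$. Cut the line at $0,1,\dots,30$, let $\pi(x)=x-i$ on $(i,i+1)$ for $0\le i<30$, and let $\pi$ be the identity elsewhere.

Our main result is the following.

**Theorem 1.** *Let $\mathfrak D$ be a domain and let $k\ge1$. Consider the flat frameworks over $\mathfrak D$ whose assumption predicates have arity at most $k$.*

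1. *If $k=1$ and $\mathfrak D$ is foldable, then all the reasoning problems are decidable and ACK-complete.*
2. *Otherwise, credulous acceptance and stable existence are $\Sigma^1_1$-complete, and sceptical acceptance is $\Pi^1_1$-hard.*

The first step towards Theorem 1 identifies the only obstruction to folding.

**Theorem 2.** *If a domain is not foldable, then it defines a graph on $D$ that has finite degrees and an infinite connected component.*

We shall see that any such graph causes undecidability. For instance, it is enough to add to $(\mathbb Q,<)$ the relation $Y=X+1$, or the relation $Y=2X$ restricted to $[0,1]$.

Foldable domains reduce to a single case. An *order framework* is a framework over $(\mathbb Q,<)$ whose assumption predicates are unary and whose constraints have the form $t<t'$ or $t=t'$. We use $\le$ and $\ne$ to abbreviate pairs of rules.

**Proposition 3.** *Over a foldable domain, with assumptions of arity at most one, each reasoning problem has a primitive recursive reduction to the same problem for order frameworks.*

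## 5 Arguments of Bounded Size

Consider an order framework with $m$ assumption predicates and size $n\ge3$. In particular, $n$ bounds the numbers of predicates and constants, the arities, and the numbers of variables and atoms in a rule. The *points* of a derivation are the constants of the framework together with all values occurring in the derivation.

With recursive rules, derivations can have arbitrarily many points. The next result shows that large derivations are never needed.

**Theorem 4.** *In an order framework, for every set $S$ of assumptions, every atom in $\mathit{Th}(S)$ has a derivation from $S$ with at most $B=F_{2^{m+1}+4}(4n+1)$ points.*

Since $B$ does not depend on $S$, derivability is expressed by one first-order formula in which the assumptions appear as set variables. The semantics can then be expressed in MSO.

**Corollary 5.** *For order frameworks, the reasoning problems are in ACK. For each fixed $m$, they are primitive recursive.*

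The same proof applies to any semantics that is defined from derivability by quantifying over assumptions and sets of assumptions. Examples are the grounded, ideal and semi-stable semantics.

## 6 Finite Non-Ground Extensions

A central aim of CABA is to present extensions by finitely many constrained arguments. Argument Splitting [6, Sect. 7.2] refines the most general arguments until they have no common instances and every partial attack is full. That is, whenever one instance of $\beta$ is attacked by an instance of $\alpha$, every instance of $\beta$ is. Extensions are then sought among the subsets of the result. This search can fail even when splitting terminates.

**Example 3.** Take the assumptions $a(X),b(X),h(X)$ and the rules

$$\overline a(X)\leftarrow b(X),\qquad \overline b(X)\leftarrow a(X),\qquad \overline h(X)\leftarrow h(X),$$

$$\overline h(X)\leftarrow X<Y,\ X<Z,\ a(Y),\ b(Z).$$

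A set is stable exactly when it contains no $h(x)$, and its $a$-points and $b$-points partition $\mathbb Q$ into two sets that are unbounded above. Such partitions exist, but none is definable in LRA. Hence no finite set of LRA-constrained arguments is a stable extension.

On the other hand, the seven most general arguments have no common instances. Each attacker has an instance for every value of the variable in its claim, so every partial attack is full. Argument Splitting therefore stops at once, and no subset of its output is stable.

What is missing is the ability to mix several kinds of points within one interval. Given $S$, the *colour* of $x\in\mathbb Q$ is the set of predicates $a$ with $a(x)\in S$.

**Definition 3.** A set $S$ of assumptions of an order framework is *$N$-uniform* if $\mathbb Q$ has a partition into at most $N$ convex *blocks* such that:

1. every constant of the framework forms a singleton block;
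2. every block that is not a singleton has no least or greatest element, and each colour occurring in it is dense in it.

Up to an order automorphism fixing the constants, such a set is determined by a finite list. The list gives the blocks in order, their colours, and which blocks are singletons or constants.

**Theorem 6.** *Let $S$ be an admissible, complete or stable set of an order framework, and let $\gamma$ be a ground atom. Then there is an $N$-uniform set $S^*$ of the same kind, with $N\le F_{2\cdot 8^m+3}(4n+1)$, such that $\gamma\in\mathit{Th}(S^*)$ iff $\gamma\in\mathit{Th}(S)$.*

In Example 3, one block with the two colours $\{a\}$ and $\{b\}$ suffices.

**Corollary 7.** *Let $S$ be $N$-uniform. Add to the order constraints a unary constraint for each block and each colour. Then:*

1. *the resulting theory is closed under negation and existential quantification;*
2. *$\mathit{Th}(S)$ is the set of ground instances of finitely many constrained facts;*
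3. *if the rules are non-recursive, the extension of $S$ is the set of ground instances of finitely many constrained arguments.*

## 7 Lower Bounds

Both lower bounds simulate counter machines along a successor relation that depends on the chosen assumptions.

**Definition 4.** A *ruler* is a finite set of rules with a binary predicate $\mathit{succ}$, a predicate $\mathit{zero}$ defined by a single fact $\mathit{zero}(o)$, and some *input predicates* that occur in no head. An *input* is a set of ground atoms of the input predicates.

The ruler *realises length* $L\le\omega$ if, for some input, there are distinct elements $o=o_0,o_1,\dots$ such that the derivable $\mathit{succ}$-atoms are exactly $\mathit{succ}(o_i,o_{i+1})$ for $i<L$.

Rules cannot test that nothing lies between two points. They can, however, count from both ends. Suppose an interval contains exactly $p+1$ marked points. If a marked point has at least $i$ of them on its left and at least $p-i$ on its right, then its position is determined. The counting can use the part of the successor relation that has already been built.

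This leads to the following ruler $\mathcal R_{d,n}$, for $d,n\ge1$, with unary input predicates $c_0,\dots,c_d$.

- R0. The facts $\mathit{zero}(0)$, $\mathit{scope}(n,n+1)$, and $\mathit{succ}(i,i+1)$ for $0\le i<n$
- R1. $\mathit{below}(X,Z)\leftarrow c_j(X),\ c_{j-1}(Z),\ X<Z$, for $1\le j\le d$
- R2. $\mathit{left}(X,I,Z)\leftarrow \mathit{zero}(I),\ \mathit{below}(X,Z)$
- R3. $\mathit{left}(X,J,Z')\leftarrow \mathit{left}(X,I,Z),\ \mathit{succ}(I,J),\ J\le X,\ \mathit{below}(X,Z'),\ Z<Z'$
- R4. $\mathit{right}(X,X,Z)\leftarrow \mathit{scope}(X,E),\ \mathit{below}(X,Z),\ Z<E$
- R5. $\mathit{right}(X,I,Z)\leftarrow \mathit{right}(X,J,Z'),\ \mathit{succ}(I,J),\ \mathit{below}(X,Z),\ Z<Z'$
- R6. $\mathit{scope}(Z,Z')\leftarrow \mathit{left}(X,I,Z),\ \mathit{succ}(I,J),\ \mathit{right}(X,J,Z'),\ Z<Z'$
- R7. $\mathit{scope}(Z,E)\leftarrow \mathit{left}(X,X,Z),\ \mathit{scope}(X,E),\ Z<E$
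- R8. $\mathit{succ}(X,Z)\leftarrow \mathit{zero}(I),\ \mathit{right}(X,I,Z)$
- R9. $\mathit{succ}(X,E)\leftarrow c_0(X),\ \mathit{scope}(X,E)$

The intended input lists a tree in preorder. The root has level $d$ and position $n$. A node of level $j\ge1$ at position $p$ has $p+1$ children, all of level $j-1$.

**Example 4.** For $d=2$ and $n=1$, the positions $1,\dots,13$ have levels

$$2,\ 1,\ 0,0,0,\ 1,\ 0,0,0,0,0,0,0.$$

The seven children of position 6 are located by counting along the positions $0,\dots,6$.

**Proposition 8.**

1. *The ruler $\mathcal R_{d,n}$ realises a length of at least $F_d(n)$.*
2. *Over every domain, some ruler with one binary input predicate realises length $\omega$.*
3. *If a domain defines a graph on $D$ with finite degrees and an infinite component, then some ruler over it with three unary input predicates realises length $\omega$.*

**Theorem 9.** *Over every domain, the reasoning problems are ACK-hard for assumptions of arity at most one.*

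*Moreover, suppose that some ruler with input predicates of arity at most $k$, where $k\ge1$, realises length $\omega$. Then, for assumptions of arity at most $k$, credulous acceptance and stable existence are $\Sigma^1_1$-hard, and sceptical acceptance is $\Pi^1_1$-hard.*

The same construction shows that the bound in Theorem 6 cannot be made primitive recursive in the size of the framework.

**Proposition 10.** *For all large $n$, there is an order framework of size polynomial in $n$ that has a stable set, but no $N$-uniform stable set with $N\le F_\omega(n)$.*

## 8 Conclusions

Over the domains of Definition 1, and with the arity of assumptions bounded by some $k\ge1$, the reasoning problems for flat CABA are decidable exactly when $k=1$ and the domain is foldable. For order frameworks, densely coloured intervals provide the finite descriptions that Argument Splitting can miss.

Several questions remain. Our Ackermann lower bound uses non-linear recursion and an unbounded number of assumption predicates. We have not determined the exact complexity when either is restricted. Theorem 6 makes no claim about preferred sets. Finally, we do not know whether foldability can be decided from a list of linear constraints.

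## References

[1] R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41, 1994.

[2] U. Andrews, L. San Mauro. Complexity in finitary argumentation (extended version). arXiv:2508.16986, 2025.

[3] J. Arias, M. Carro, E. Salazar, K. Marple, G. Gupta. Constraint answer set programming without grounding. *Theory Pract. Log. Program.* 18, 2018.

[4] P. Baroni, F. Cerutti, P. E. Dunne, M. Giacomin. Automata for infinite argumentation structures. *Artif. Intell.* 203, 2013.

[5] A. Bondarenko, P. M. Dung, R. A. Kowalski, F. Toni. An abstract, argumentation-theoretic approach to default reasoning. *Artif. Intell.* 93, 1997.

[6] E. De Angelis, F. Fioravanti, M. C. Meo, A. Pettorossi, M. Proietti, F. Toni. Constrained assumption-based argumentation frameworks. *AAMAS* 2026. Extended version: arXiv:2602.13135.

[7] Y. Dimopoulos, B. Nebel, F. Toni. On the computational complexity of assumption-based argumentation for default reasoning. *Artif. Intell.* 141, 2002.

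[8] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[9] M. Grohe, G. Schwandtner. The complexity of Datalog on linear orders. *Log. Methods Comput. Sci.* 5(1:4), 2009.

[10] G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.

[11] P. C. Kanellakis, G. M. Kuper, P. Z. Revesz. Constraint query languages. *J. Comput. Syst. Sci.* 51, 1995.

[12] H. Läuchli, J. Leonard. On the elementary theory of linear order. *Fund. Math.* 59, 1966.

[13] A. Mekler, M. Rubin, C. Steinhorn. Dedekind completeness and the algebraic complexity of o-minimal structures. *Canad. J. Math.* 44, 1992.

[14] R. van der Meyden. The complexity of querying indefinite data about linearly ordered domains. *J. Comput. Syst. Sci.* 54, 1997.

[15] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[16] J. F. Knight, A. Pillay, C. Steinhorn. Definable sets in ordered structures II. *Trans. Amer. Math. Soc.* 295, 1986.

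[17] A. Pillay, C. Steinhorn. Definable sets in ordered structures I. *Trans. Amer. Math. Soc.* 295, 1986.

[18] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Trans. Amer. Math. Soc.* 141, 1969.

[19] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.* 6, 1978.

[20] P. Z. Revesz. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theor. Comput. Sci.* 116, 1993.

[21] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8, 2016.

[22] F. Toni. A tutorial on assumption-based argumentation. *Argument & Computation* 5, 2014.

[23] P. A. Wałęga, D. J. Tena Cucala, B. Cuenca Grau, E. V. Kostylev. The stable model semantics of Datalog with metric temporal operators. arXiv:2306.07625, 2023.

## Appendix: Proofs

### Proof of Theorem 1

We combine the results proved below, none of which uses Theorem 1.

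Point (1) follows from Proposition 3, Corollary 5 and the first part of Theorem 9.

In Point (2), either $k\ge2$ and Proposition 8(2) applies, or $\mathfrak D$ is not foldable and Theorem 2 and Proposition 8(3) apply. In both cases, Theorem 9 gives the lower bounds.

For membership in $\Sigma^1_1$, note that $\mathit{Th}(S)$ is recursively enumerable in $S$. Hence admissibility and stability are arithmetical properties of $S$. Finally, credulous acceptance is the same for admissible, complete and preferred sets. ∎

### Proof of Theorem 2

We use the following standard facts about o-minimal structures [16, 17]; see [8, Chs. 1 and 3].

- *Monotonicity.* The domain of a definable unary function splits into finitely many points and open intervals. On each interval the function is constant, or continuous and strictly monotone.
- *Cell decomposition.* Every definable set is a finite union of cells, on each of which a given definable function can be required to be continuous. A cell in $D^{e+1}$ lies over a cell in $D^e$. It is the graph of a continuous definable function, or the band between two such functions or $\pm\infty$.
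- *Connectedness.* Cells are definably connected. In particular, continuous definable functions on intervals have the intermediate value property.
- *Small cells.* A non-open cell in $D^e$ is nowhere dense, and some projection onto $e-1$ coordinates is injective on it.

Assume that every definable graph on $D$ with finite degrees has only finite components. We show that $\mathfrak D$ is foldable. Call a definable, continuous, strictly monotone bijection between open intervals a *link*.

For a definable partial function $f:D^e\to D$ with $e\ge1$, let $V_j$ be the definable set of points that lie in an open box, contained in $\mathrm{dom} f$, on which $f$ depends only on the $j$-th coordinate.

**Lemma 11.** *The set $\mathrm{dom} f\setminus\bigcup_jV_j$ has empty interior.*

*Proof.* Suppose that it contains an open box. Shrink the box so that $f$ is continuous on it.

Fix a coordinate direction. On each line in this direction, $f$ is locally constant, locally strictly increasing or locally strictly decreasing at all but finitely many points. The exceptional points therefore form a definable set with empty interior. So one of the three behaviours holds throughout a smaller box. By monotonicity and continuity, it holds along each whole line of that box. Repeat this for every direction.

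The final box meets no $V_j$, so $f$ is strictly monotone in at least two directions. Fixing the other coordinates gives a continuous function $f(x,y)$ on a box, strictly monotone in both variables. We may assume that it increases in both, since the argument below is unaffected by reversing the order on $y$ or on the values.

Pick $(x_0,y_0)$ in this box. For some $x_1>x_0$, the equation

$$f(x_0,\eta(x))=f(x,y_0)$$

defines a continuous, strictly increasing function $\eta$ on $[x_0,x_1]$, with $\eta(x_0)=y_0$. For $x\in(x_0,x_1)$ we have

$$f(x_0,\eta(x_0))<f(x,y_0)<f(x,\eta(x)).$$

Hence there is a unique $\mu(x)\in(x_0,x)$ with $f(\mu(x),\eta(\mu(x)))=f(x,y_0)$. The function $\mu$ is definable and injective. The graph joining $x$ to $\mu(x)$ thus has degrees at most two. It contains the infinite path $x>\mu(x)>\mu^2(x)>\cdots$, a contradiction. ∎

**Lemma 12.** *For every definable partial function $f:D^e\to D$, there are finitely many constants and links such that each value $f(\mathsf x)$ is one of the constants, or equals $g(x_j)$ for one of the links $g$ and some $j$.*

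*Proof.* We use induction on $e$. The case $e=0$ is trivial.

Let $E_j=\{(x_j,f(\mathsf x))\mid \mathsf x\in V_j\}$. For each $u$, the function $f$ is locally constant on $\{\mathsf x\in V_j\mid x_j=u\}$. This set is a finite union of definably connected cells, so $f$ takes finitely many values on it. Thus $E_j$ has finite vertical fibres, and all its cells are graphs. By monotonicity, $E_j$ is covered by finitely many links and constant functions. This deals with $\bigcup_j V_j$.

By Lemma 11, the rest of $\mathrm{dom} f$ is a finite union of non-open cells. On each of them, $f$ is a definable function of $e-1$ coordinates, and the induction hypothesis applies. ∎

Call the following relations *elementary*, where $c\in D$ and $g$ is a link:

$$x<c,\qquad x=c,\qquad x\in\mathrm{dom}\,g\wedge y<g(x),\qquad x\in\mathrm{dom}\,g\wedge y=g(x).$$

We claim that every definable relation is a Boolean combination of elementary ones. We use induction on the arity. By cell decomposition, it suffices to treat the conditions $y<f(\mathsf x)$ and $y=f(\mathsf x)$ on $\mathrm{dom} f$. Lemma 12 covers $\mathrm{dom} f$ by finitely many definable sets on which $f(\mathsf x)=c$ or $f(\mathsf x)=g(x_j)$. These sets have smaller arity, and on each of them the two conditions are elementary. This proves the claim.

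Express $<,R_1,\dots,R_l$ in this way. Let $\mathcal G$ consist of the links used and their inverses. Let $C_0$ consist of the constants used and the finite endpoints of the domains of the links in $\mathcal G$. The graph joining $x$ to $g(x)$, for $g\in\mathcal G$, is definable and has finite degrees. So the union $C$ of its components that meet $C_0$ is finite.

Call the maximal intervals of $D\setminus C$ *gaps*. Each gap is contained in, or disjoint from, the domain of each $g\in\mathcal G$. Since $g$ maps $C\cap\mathrm{dom}\,g$ onto $C\cap\mathrm{ran}\,g$, it maps gaps onto gaps. Call a composition of such maps between gaps a *route*, the empty composition included.

A route from a gap to itself has finite orbits. If it is increasing, it is therefore the identity. It follows that each gap has at most one decreasing route to itself. By definable connectedness, such a route has a fixed point.

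Add these fixed points to $C_0$, and recompute $C$ and the gaps. A route from a new gap to itself is the restriction of a route from an old gap to itself. It cannot be decreasing, since it would then exchange the two sides of the fixed point. Thus every route from a new gap to itself is the identity, and there is at most one route from one new gap to another.

The pieces of the fold are the new gaps and the points of $C$. Choose one representative in each class of gaps connected by routes. Let $\pi$ be, on each gap, the route to its representative, and let it be the identity on $C$. Then $\pi$ is definable and injective on each piece.

If $g\in\mathcal G$ maps a gap $J$ onto $J'$, then $\pi\circ g=\pi$ on $J$. On $J\times J'$, the condition $y=g(x)$ therefore means $\pi(y)=\pi(x)$. The condition $y<g(x)$ means $\pi(y)<\pi(x)$ or $\pi(y)>\pi(x)$, according to the direction of $\pi$ on $J'$. On every other product of pieces, each elementary relation that we used is empty or full. Condition 2 of Definition 2 follows by taking Boolean combinations. ∎

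### Proof of Proposition 3

Call a ground assumption *idle* if it is not a contrary, occurs in no rule instance with true constraints, and has a contrary that is never derivable. Adding idle assumptions changes neither stable existence nor the acceptance of the old atoms.

We first normalise the framework. Give each assumption predicate a fresh contrary predicate, derived from the old one by a rule. Replace each nullary assumption $a$ and its contrary by $a(c)$ and $\overline a(c)$, for a fixed $c$. The other instances of $a$ are idle. Finally, move all constants in the atoms of rules into equality constraints.

Fix a fold, and represent $x\in P_i$ by the pair $(i,\pi(x))$. For every constraint $\varphi(\mathsf x)$ and every assignment $\mathsf i$ of pieces to its variables, we compute a formula $\varphi^{\mathsf i}$ over $(D,<)$. It defines the image under $\pi$ of the solutions of $\varphi$ in those pieces. The atomic cases are given by Definition 2. Negation is taken relative to the product of the sets $\pi(P_i)$, which are order-definable by o-minimality. A quantifier $\exists x$ becomes $\bigvee_i\exists u\in\pi(P_i)$. By quantifier elimination for dense orders, we can write $\varphi^{\mathsf i}$ as a disjunction of conjunctions of comparisons.

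Introduce a predicate $p^{\mathsf i}$ for each predicate $p$ and each tuple of pieces. For each rule, let $\varphi$ be the conjunction of its constraints, regarded as a formula in all variables of the rule. For each $\mathsf i$ and each disjunct of $\varphi^{\mathsf i}$, write a rule with that disjunct as its constraints and with the corresponding superscripts on its atoms. The contrary of $a^i$ is $\overline a^{\,i}$.

The new ground framework is a copy of the old one, together with the idle assumptions $a^i(u)$ for $u\notin\pi(P_i)$. The query atom is translated in the same way.

By effectiveness, we can compute the relative order of all constants that occur. Since $(D,<)$ is isomorphic to the homogeneous order $(\mathbb Q,<)$, we may replace them by rationals in the same order. All steps are primitive recursive. ∎

### Proof of Theorem 4

We regard a set of assumptions as a colouring $W$ of $\mathbb Q$ with $s=2^m$ colours. We repeatedly use the following observation. If a strictly increasing map on the points of a derivation fixes the constants and preserves colours, then it takes the derivation to a derivation.

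A *decomposition* is a finite partition of $\mathbb Q$ into convex blocks in which every constant forms a singleton. Singleton blocks are *pins*, and the other blocks are *segments*. The *alphabet* of a segment is the set of colours occurring in it.

Fix an order on the colours. A segment with alphabet $\kappa_1<\dots<\kappa_r$ is *$t$-rich* if the word $(\kappa_1\cdots\kappa_r)^t$ occurs along an increasing sequence of its points. Every word of length $t$ over its alphabet then occurs too.

The *saturation* $W^*$ replaces each segment $J$ by a countable dense order $J^*$ without endpoints. This order is coloured by the alphabet of $J$, with each colour dense. There is a segment between any two pins, and beyond any pin in both directions. Hence $W^*$ is a countable dense order without endpoints, and we can identify it with $\mathbb Q$ so that each pin keeps its value.

An *embedding* is a strictly increasing map that preserves colours and blocks. We have:

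- **(S1)** Every finite subset of $W$ embeds into $W^*$.
- **(S2)** If all segments are $t$-rich, every set of at most $t$ points of $W^*$ embeds into $W$.
- **(S3)** Two tuples of $W^*$ with the same order type, colours and blocks are related by an automorphism preserving colours and blocks.

The first two statements are immediate. The third follows by a back-and-forth argument in each segment.

Put $f(N)=2^{2^{5N^2}}$.

**Lemma 13.** *Suppose that there are at most $N$ blocks, where $N\ge n$. Then every atom derivable in $W^*$ has a derivation with at most $f(N)$ points.*

*Proof.* By (S3), the orbit of an atom is determined by its predicate and by the block, colour and relative rank of each argument. The number $h$ of orbits therefore satisfies

$$h\le n\,(N2^nn)^n\le 2^{4N^2}.$$

The atoms derivable in at most $i$ rounds of rule applications form a union of orbits. So nothing new is derived after round $h$. Every derivable atom thus has a derivation with at most $n^h$ rule instances, and with at most $n^{h+2}\le f(N)$ points. ∎

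**Lemma 14.** *Let $N_0\ge n$, and take a decomposition with at most $N_0$ blocks. For some $N$ with $N_0\le N\le F_{2s+3}(N_0)$, it has a refinement with at most $N$ blocks, all of whose segments are $(2f(N)+1)$-rich.*

*Proof.* We maintain a decomposition and a counter $N$ bounding its number of blocks. Initially $N=N_0$.

Suppose that a segment $J$ is not $(2f(N)+1)$-rich. Then some word $u_1\cdots u_\ell$ over its alphabet, with $\ell\le s(2f(N)+1)$, does not occur in $J$. For $0\le i<\ell$, let $J_i$ be the set of $x\in J$ such that the longest prefix of this word occurring in $J$ strictly before $x$ has length $i$.

The sets $J_i$ are convex and partition $J$. A point of $J_i$ with colour $u_{i+1}$ must be the greatest point of $J_i$. Separating these points, we split $J$ into at most $2\ell$ blocks. Each is a pin or has a strictly smaller alphabet than $J$.

After this step, we replace $N$ by $F_3(N)$. To see that this still bounds the number of blocks, recall that $F_2(x)=2^{x+1}(x+1)-1$. For $N\ge3$ we have $F_2(N)\ge5N^2$, and hence $f(N)\le F_2^3(N)$. Since $s,N\le f(N)$,

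$$N+2s(2f(N)+1)\le F_2(f(N))\le F_2^4(N)\le F_3(N).$$

We claim that a sequence of steps that starts with counter $N$, and splits only segments with at most $j$ colours, is finite and ends with counter at most $F_{2j+3}(N)$.

For $j=0$ there are no steps. Let $j\ge1$. No segment with exactly $j$ colours is created, so at most $N$ steps split such segments. These steps separate at most $N+1$ stretches, to which the induction hypothesis applies. Each of these steps or stretches takes a counter $x$ to at most $F_{2j+1}(x)$. The final counter is therefore at most

$$F_{2j+1}^{\,2N+1}(N)\le F_{2j+2}(F_{2j+2}(N))\le F_{2j+3}(N).$$

The case $j=s$ proves the lemma. ∎

Now let $p(\mathsf x)\in\mathit{Th}(S)$. Making pins of the constants and of the entries of $\mathsf x$ gives at most $4n+1$ blocks. Apply Lemma 14 with $N_0=4n+1$.

By (S1), $p(\mathsf x)$ is derivable in $W^*$. By Lemma 13, it has a derivation there with at most $f(N)$ points. By (S2), it has such a derivation in $W$. Finally,

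$$f(N)\le F_3(F_{2s+3}(4n+1))\le F_{2s+4}(4n+1)=B.\qquad∎$$

### Proof of Corollary 5

Represent $S$ by $m$ subsets of $\mathbb Q$. By Theorem 4, $p(\mathsf x)\in\mathit{Th}(S)$ holds iff $p(\mathsf x)$ is derivable within some set of at most $B$ points that contains $\mathsf x$ and the constants.

Derivability within such a set depends only on its isomorphism type as a coloured order, with $\mathsf x$ and the constants marked. We evaluate the rules on all these types. This gives, in time elementary in $B$, an existential first-order formula that defines $p(\mathsf x)\in\mathit{Th}(S)$ for all $S$.

Hence $U(S)$ is first-order definable from $S$, and each reasoning problem becomes an MSO sentence over $(\mathbb Q,<)$. By homogeneity, the constants can be replaced by existentially quantified points in the same order.

By (K1), the total time is primitive recursive in $B$. It is therefore primitive recursive in $n$ for fixed $m$. In general, it is bounded by $F_\omega(p(n))$ for a primitive recursive $p$. ∎

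### Proof of Theorem 6

Put $S_0=S$, $S_1=U(S_0)$ and $S_2=U(S_1)$. Take three copies of the framework with disjoint predicates, and use $S_i$ as the set of assumptions in copy $i$. This gives a framework of size at most $3n$ and a colouring $W$ with $8^m$ colours.

Make pins of the constants and of the arguments of $\gamma$, and apply Lemma 14 with $N_0=4n+1$. The saturation $W^*$ determines $N$-uniform sets $S_0^*,S_1^*,S_2^*$. Let $S^*=S_0^*$. By (S1), (S2) and Lemma 13, the same atoms over pins are derivable in $W$ and in $W^*$. This proves the assertion about $\gamma$.

We claim that for every point $x$ of $W^*$ there is a point $y$ of $W$, of the same colour, such that for all unary predicates $q$,

$$q(x)\text{ is derivable in }W^*\iff q(y)\text{ is derivable in }W.$$

If $x$ is a pin, take $y=x$. Otherwise $x\in J^*$ for some segment $J$. Choose an occurrence of $(\kappa_1\cdots\kappa_r)^{2f(N)+1}$ in $J$, and let $y$ be the point of its middle repetition that has the colour of $x$.

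There are $f(N)$ full repetitions on each side of $y$. So any set of at most $f(N)$ points of $W^*$ that contains $x$ embeds into $W$ with $x\mapsto y$. With Lemma 13, this proves the implication from left to right. Conversely, by density, any finite subset of $W$ that contains $y$ embeds into $W^*$ with $y\mapsto x$. This proves the claim.

For $i=0,1$, every point $y$ of $W$ satisfies

$$a(y)\in S_{i+1}\iff \overline a(y)\text{ is not derivable in copy }i.$$

By the claim, the same holds at every point of $W^*$. Thus $S_1^*=U(S^*)$ and $S_2^*=U(U(S^*))$.

Every colour of $W^*$ occurs in $W$, so every inclusion among $S_0,S_1,S_2$ also holds among $S_0^*,S_1^*,S_2^*$. Admissibility, completeness and stability are conjunctions of such inclusions. ∎

### Proof of Corollary 7

The blocks partition $\mathbb Q$, and so do the colour classes. Together with trichotomy, this gives closure under negation.

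By (S3), a relation invariant under the automorphisms preserving blocks and colours is a finite union of orbits. Each orbit is defined by a conjunction of constraints. This proves Point (2). It also proves closure under existential quantification, after cutting the blocks at any further constants in the formula.

For Point (3), non-recursive rules give finitely many most general arguments, up to renaming. For each of them, assign to every assumption $a(t)$ in its support a colour containing $a$, in all possible ways. Add the corresponding colour constraints on the terms $t$, and keep the consistent results. Their ground instances are exactly the arguments supported by $S$. ∎

### Proof of Proposition 8

**Point (1).** Define $G_0(p)=p+1$ and $G_{j+1}(p)=G_j^{\,p+1}(p+1)$. By induction, $G_j\ge F_j$.

In the intended tree, the subtree of a node of level $j$ at position $x$ occupies the positions from $x$ up to, but excluding, $\mathit{end}(x)=G_j(x)$. If $j\ge1$, its children $z_0<\dots<z_x$ satisfy

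$$z_0=x+1,\qquad z_{i+1}=\mathit{end}(z_i)\ \ (i<x),\qquad \mathit{end}(z_x)=\mathit{end}(x).$$

They are exactly the nodes of level $j-1$ strictly between $x$ and $\mathit{end}(x)$.

Let $L=G_d(n)$. Place the positions $0,\dots,L$ in increasing order in $\mathbb Q$, with position $i$ at the rational $i$ for $i\le n$, and position $L$ at the rational $n+1$. From now on we name these points by their positions. The input contains $c_j(x)$ for each node $x$ of level $j$.

*Only intended atoms are derived.* We prove the following by induction on derivations, where $z_0,\dots,z_x$ are the children of $x$.

- $\mathit{succ}(x,y)$ implies $0\le x<L$ and $y=x+1$.
- $\mathit{scope}(x,e)$ implies that $x$ is a node and $e=\mathit{end}(x)$.
- $\mathit{left}(x,i,z)$ implies $\mathit{below}(x,z)$, $0\le i\le x$ and $z\ge z_i$.
- $\mathit{right}(x,i,z)$ implies $\mathit{below}(x,z)$, $0\le i\le x$ and $z\in\{z_0,\dots,z_i\}$.

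The cases R0, R2, R4 and R9 are immediate. The others are as follows.

- R3: we have $z'>z\ge z_i$ and $i+1\le x$. No node of the children's level lies strictly between $z_i$ and $z_{i+1}$, so $z'\ge z_{i+1}$.
- R5: $z$ has the children's level and $x<z<z'\le z_{i+1}$. So $z\in\{z_0,\dots,z_i\}$.
- R6: both $z$ and $z'$ have the children's level, and $z_i\le z<z'\le z_{i+1}$. So $z=z_i$ and $z'=z_{i+1}=\mathit{end}(z)$.
- R7: $z_x\le z<\mathit{end}(x)$ forces $z=z_x$, and $\mathit{end}(z_x)=\mathit{end}(x)$.
- R8: $z=z_0=x+1$.

*All successor atoms are derived.* We show by induction on the node $x$ that $\mathit{succ}(x,x+1)$ is derivable, and that $\mathit{scope}(z,\mathit{end}(z))$ is derivable for each child $z$ of $x$.

By R0 and the induction hypothesis, we have $\mathit{succ}(i,i+1)$ for all $i<x$. We also have $\mathit{scope}(x,\mathit{end}(x))$, from R0 or from the parent of $x$. If $x$ has level $0$, then R9 applies.

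Otherwise, R2 and R3 give $\mathit{left}(x,i,z_i)$ for $i=0,\dots,x$. Rules R4 and R5 give $\mathit{right}(x,i,z_i)$ for $i=x,\dots,0$. Then R6 and R7 give the scopes of the children, and R8 gives $\mathit{succ}(x,x+1)$.

The ruler therefore realises length $L\ge F_d(n)$.

**Point (2).** Take a fact $\mathit{zero}(o)$ and the rule $\mathit{succ}(X,Y)\leftarrow e(X,Y)$. Let the input be any infinite simple path starting at $o$.

**Point (3).** Let the constraint $E(X,Y)$ define the graph, and let $o$ lie in an infinite component. By König's lemma, there is an infinite path $o=o_0,o_1,\dots$ with $o_i$ at distance $i$ from $o$. Only consecutive vertices of this path are adjacent. Take the fact $\mathit{zero}(o)$ and the rules

$$\mathit{succ}(X,Y)\leftarrow E(X,Y),\ c_j(X),\ c_{(j+1)\bmod 3}(Y)\qquad(j=0,1,2).$$

The input $\{c_{i\bmod 3}(o_i)\mid i\in\mathbb N\}$ realises length $\omega$. ∎

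### Proof of Theorem 9

Let $\Pi$ be a finite set of rules with input predicates that occur in no head, a nullary predicate $\mathit{bad}$, and unary predicates $\mathit{need}$ and $\mathit{ok}$. Write $\Pi(I)$ for the set of atoms derivable from an input $I$. Call $I$ *good* if $\mathit{bad}\notin\Pi(I)$, and $\mathit{ok}(x)\in\Pi(I)$ whenever $\mathit{need}(x)\in\Pi(I)$.

We define a flat framework $\mathcal F_\Pi$. Its assumption predicates are the input predicates $e$, a fresh copy $e'$ of each, a unary predicate $h$, and nullary predicates $g$ and $w$. All contraries are fresh. Its rules are those of $\Pi$ together with

$$\overline e(\mathsf X)\leftarrow e'(\mathsf X),\qquad \overline{e'}(\mathsf X)\leftarrow e(\mathsf X),\qquad \overline h(X)\leftarrow \mathit{ok}(X),$$

$$\overline g\leftarrow \mathit{bad},\qquad \overline g\leftarrow \mathit{need}(X),\ h(X),\qquad \overline w\leftarrow g.$$

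Let $\mathcal F'_\Pi$ have the further rule $\overline w\leftarrow w$.

**Lemma 15.** *The following are equivalent:*

1. *there is a good input;*
2. *$g$ is credulously accepted in $\mathcal F_\Pi$, under any one of the four semantics;*
3. *$w$ is not sceptically accepted in $\mathcal F_\Pi$, under either of the two semantics;*
4. *$\mathcal F'_\Pi$ has a stable set.*

*Moreover, if $S$ is admissible in $\mathcal F_\Pi$ and contains $g$, then the input atoms in $U(S)$ form a good input.*

*Proof.* If $I$ is good, then

$$I\ \cup\ \{e'(\mathsf x)\mid e(\mathsf x)\notin I\}\ \cup\ \{h(x)\mid \mathit{ok}(x)\notin\Pi(I)\}\ \cup\ \{g\}$$

is stable in both frameworks. It contains $g$ and omits $w$. So (1) implies the other three statements.

Let $S$ be admissible with $g\in S$, and let $I$ consist of the input atoms in $U(S)$. Since $g\in U(U(S))$, we have $\overline g\notin\mathit{Th}(U(S))$. Hence $\mathit{bad}\notin\Pi(I)$. If $\mathit{need}(x)\in\Pi(I)$, then $h(x)\notin U(S)$, so $\mathit{ok}(x)\in\mathit{Th}(S)$. As $S\subseteq U(S)$, this gives $\mathit{ok}(x)\in\Pi(I)$. This proves the last assertion, and that (2) implies (1).

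A stable set of $\mathcal F'_\Pi$ cannot contain $w$. It must therefore attack $w$, and so it contains $g$. It is also stable in $\mathcal F_\Pi$. Thus (4) implies (2).

Finally, suppose that there is no good input, and let $S$ be preferred in $\mathcal F_\Pi$. Then $S$ contains exactly one of $e(\mathsf x)$ and $e'(\mathsf x)$, for each $e$ and $\mathsf x$. Indeed, if it contained neither, we could add $e'(\mathsf x)$, which defends itself and attacks only $e(\mathsf x)$. So $S$ and $U(S)$ have the same set $I$ of input atoms.

Since $S$ is complete, it contains every $h(x)$ with $\mathit{ok}(x)\notin\Pi(I)$. As $I$ is not good, $S$ attacks $g$. Hence $w\in U(U(S))=S$. Stable sets are preferred, so (3) implies (1) under both semantics. ∎

Now take a ruler and a two-counter machine $M$. Its instructions are increments, tests that decrement a nonzero counter, binary choices, and halting. Add unary input predicates $\mathit{heads}$ and $\mathit{tails}$, and the rules

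$$\mathit{bad}\leftarrow \mathit{succ}(X,Y),\ \mathit{succ}(X,Z),\ Y\ne Z,$$

$$\mathit{bad}\leftarrow \mathit{succ}(X,Z),\ \mathit{succ}(Y,Z),\ X\ne Y,$$

$$\mathit{bad}\leftarrow \mathit{succ}(X,Y),\ \mathit{zero}(Y),\qquad \mathit{bad}\leftarrow \mathit{heads}(T),\ \mathit{tails}(T).$$

For each state $q$, a predicate $\mathit{run}_q(T,X,Y)$ records a time and two counter values. For the initial state $q_0$, add $\mathit{run}_{q_0}(O,O,O)\leftarrow\mathit{zero}(O)$. For each transition from $q$ to $q'$, add a rule

$$\mathit{run}_{q'}(T',X',Y')\leftarrow \mathit{run}_q(T,X,Y),\ \mathit{succ}(T,T'),\ \dots$$

The remaining atoms depend on the transition:

- an increment of the first counter adds $\mathit{succ}(X,X')$;
- a decrement adds $\mathit{succ}(X',X)$;
- a successful zero test adds $\mathit{zero}(X)$;
- the two branches of a choice add $\mathit{heads}(T)$ and $\mathit{tails}(T)$, respectively.

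The second counter is treated in the same way. An unchanged counter uses the same variable in the head and in the body.

Suppose that $\mathit{bad}$ is not derivable. Then $\mathit{succ}$ is an injective partial function whose range omits $o$. So the chain $o=o_0,o_1,\dots$ that it generates has no repetitions. By induction on derivations, every derivable $\mathit{run}$-atom has the form $\mathit{run}_q(o_t,o_a,o_b)$, where $(q,a,b)$ is the configuration at time $t$ of the single computation selected by $\mathit{heads}$ and $\mathit{tails}$.

Conversely, suppose that the ruler realises length $L$. Counter values never exceed the elapsed time. So the first $L$ steps of any computation are derived from a suitable input, and this input does not derive $\mathit{bad}$.

*Halting.* Let $M,n$ be an instance of (K2). Use the ruler $\mathcal R_{n+1,n}$. It is available over any domain, after replacing its constants by $n+2$ increasing elements. Add

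$$\mathit{need}(X)\leftarrow\mathit{zero}(X),\qquad \mathit{ok}(X)\leftarrow\mathit{zero}(X),\ \mathit{run}_{\mathit{halt}}(T,Y,Z).$$

A good input yields a halting computation. Conversely, if $M$ halts, it does so within $F_{n+1}(n)$ steps, and Proposition 8(1) gives a good input. Since ACK is closed under complement, Lemma 15 shows that all the reasoning problems are ACK-hard.

*Recurrence.* Let $M$ be an instance of (K3), and use a ruler that realises length $\omega$. Add instead

$$\mathit{need}(X)\leftarrow\mathit{zero}(X),\qquad \mathit{need}(Y)\leftarrow\mathit{need}(X),\ \mathit{succ}(X,Y),$$

$$\mathit{ok}(T)\leftarrow\mathit{succ}(T,T'),\ \mathit{run}_{q_0}(T',X,Y),\qquad \mathit{ok}(T)\leftarrow\mathit{succ}(T,T'),\ \mathit{ok}(T').$$

For a good input, every element of the chain is followed by a later time at which the computation is in state $q_0$. The computation is therefore infinite and recurring. Conversely, a recurring computation gives a good input. Lemma 15 completes the proof. ∎

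### Proof of Proposition 10

Unfolding its recursive definition computes $F_\omega(n)$ in time polynomial in its value. Two-counter machines simulate Turing machines with elementary slowdown [15]. Hence, for large $n$, there is a deterministic two-counter machine of size polynomial in $n$ whose halting time lies between $F_\omega(n)$ and $F_\omega(n+1)$.

Take the framework $\mathcal F'_\Pi$ of the halting construction for this machine, with the ruler $\mathcal R_{n+2,n+1}$. Make its nullary assumptions unary, as in the proof of Proposition 3. The result is an order framework of polynomial size, and it has a stable set.

Let $S$ be any stable set. By the proof of Lemma 15, the input atoms of $S=U(S)$ form a good input. The resulting chain $o_0,o_1,\dots$ therefore has more than $F_\omega(n)$ elements.

An order automorphism that fixes the constants and preserves $S$ also preserves $\mathit{succ}$. It fixes $o_0$, and so it fixes every $o_i$. If $S$ is $N$-uniform, then by (S3) every point of a non-singleton block is moved by some such automorphism. Each $o_i$ thus forms a singleton block, and $N>F_\omega(n)$. ∎
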